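\documentclass[11pt]{scrartcl}
\usepackage[a4paper,total={16cm,24cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PAV}{\mathrm{PAV}}
\newcommand{\Repair}{\mathrm{Repair}}

\title{Approval-Based Apportionment\\ with Few Seat Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In approval-based apportionment, voters approve sets of parties, and a party may receive any number of seats. Every such election has a core-stable committee, which can be found in polynomial time. We strengthen this theorem from single elections to sequences of elections by bounding the number of seats that change hands. Suppose that the sequence is known in advance, that the house has at most $K$ seats, and that the voters' seat entitlements move in one direction along a line segment. This happens when the house grows, and when the electorate drifts at constant rates. We show how to compute exactly core-stable committees in polynomial time so that only $O(K^{3/2})$ seats are revoked in total, regardless of the number of elections, voters, and parties. For drifting electorates, this bound is tight. For a fixed profile, we obtain a polynomial-time core-stable rule that revokes $O(K\min\{\sqrt K,\nu\})$ seats while the house grows from $1$ to $K$ seats, where $\nu$ is the least number of parties that together cover all voters. Proportional Approval Voting can revoke $\Omega(K^2)$ seats even when $\nu=3$.
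\end{abstract}

\section{Introduction}
\label{sec:intro}

The seats of a legislature are apportioned many times over. The electorate changes, the house is enlarged, and each new apportionment is compared with the previous one. Much of the classical theory of apportionment grew out of these comparisons. The best-known example is the \emph{Alabama paradox}, in which adding a seat to the house costs some party a seat \citep{BaYo82}. Similar concerns arise whenever a seat is expensive to take back, for instance when it stands for a funded position.

We study these concerns in \emph{party-approval elections}. Each voter approves a set of parties and wants these parties to hold as many seats as possible. A committee is \emph{core stable} if no group of voters can spend its proportional share of the seats in a way that makes all its members better off. The main theorem of \citet{BGP24} states that Proportional Approval Voting (PAV) always selects a core-stable committee in this setting, so that the core is nonempty. They also find a core-stable committee in polynomial time by local search.

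This theorem treats each election separately, and it does not say whether the committees for related elections can be chosen to resemble each other. PAV itself does badly in this respect. As we will see, there are profiles on which it replaces a constant fraction of the house at every third enlargement. \citet{BGP24} give other rules that avoid the Alabama paradox, but these guarantee only extended justified representation (EJR) and fail core stability.

In this paper, we insist on exact core stability in every election and ask how many seats must be revoked. When entitlements change linearly and the house has at most $K$ seats, the worst-case answer is $\Theta(K^{3/2})$.

\subsection{Related Work}

The core of approval-based committee elections was introduced by \citet{ABC17}, and local search for the PAV objective by \citet{AEH18}. \citet{BGP26} recently proved that the core is nonempty in all \emph{candidate-approval} elections, where a candidate can be elected only once, and they gave a polynomial-time algorithm. \citet{Sko26} obtained an up-to-one version of the existence theorem for participatory budgeting with additive utilities. In the party-approval setting, \citet{GY26} showed that the condition behind the proof of \citet{BGP24}, which they call \emph{bounded PAV improvement}, is equivalent to Lindahl priceability. All committees that we construct satisfy this condition. The guarantees just listed concern one election at a time.

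For varying committee sizes in candidate-approval elections, \citet{BP23} showed that any two consecutive sizes admit nested committees satisfying EJR+, a strengthening of EJR. \citet{BF26} showed that committee monotonicity is incompatible with the combination of EJR and weak Pareto optimality, and therefore with the core, in that setting.

The work closest to ours is that of \citet{KSS25}, who maintain EJR+ committees under changing ballots. Among other results, they point out that local-search PAV has amortized recourse $O(k^2\log k/n)$ per update, with $n$ voters and $k$ seats. This type of potential argument needs no assumption on the order of the changes. For our sequences it gives a total of $O(K^2\log K)$, and we are not aware of an earlier subquadratic bound for exact core stability. Other papers study the complexity of keeping successive committees close \citep{BFK20,ZBET24}, changing candidate sets \citep{DP25}, and paths between proportional committees of a single election \citep{DFPS25}.

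We borrow two ideas from outside voting theory. The first is that a convex curve can be approximated within $\varepsilon$ by about $\varepsilon^{-1/2}$ linear pieces \citep{Dud74}, which \citet{GLMS12} use to follow approximate optima of parametric problems. This does not by itself yield stability, because a committee with a nearly optimal PAV score can be blocked. Our task is to bound the work needed to stay \emph{exactly} in the core between the breakpoints. The second idea, used in our lower bound, is that the core narrows when coalitions can vary their composition finely \citep{DS63}.

\subsection{Relation to Other Settings}
\label{sec:relations}

If $n_i$ out of $n$ voters cast a given ballot and there are $k$ seats, we call $kn_i/n$ the \emph{entitlement} of that ballot. A sequence of elections is \emph{linear} if its entitlement vectors lie, in order, on a line segment. Each of the following changes produces a linear sequence.
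\begin{enumerate}
\item[(i)] The profile is fixed and the house grows. This is the setting of the Alabama paradox.
\item[(ii)] The house size is fixed, and the number of voters casting each ballot is an affine function of time. The first and last electorates may be entirely different.
\item[(iii)] The electorate changes as in (ii), and the number of voters per seat is fixed.
\end{enumerate}
A single election corresponds to a constant sequence. Since party-approval elections form a subdomain of candidate-approval elections, our lower bound also holds in the larger domain. Our upper bound extends to that domain with EJR+ in place of core stability (Remark~\ref{rem:candidates}).

\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is that every linear sequence of party-approval elections with at most $K$ seats admits core-stable committees with $O(K^{3/2})$ revoked seats in total. Given the whole sequence, such committees can be computed in polynomial time. For constant sequences, this recovers the existence and tractability results of \citet{BGP24}. We prove a matching lower bound for sequences with a fixed house size (Theorem~\ref{thm:lower}). It applies to all core-stable committees, however they are chosen.

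We then turn to a fixed profile and a growing house. Here PAV can revoke $\Omega(K^2)$ seats, which is the largest order possible (Proposition~\ref{prop:pav}). We give a polynomial-time core-stable rule that revokes $O(\min\{\sqrt K,\nu\})$ seats per enlargement on average, where $\nu$ is at most the number of parties (Theorem~\ref{thm:rule}). We do not prove that this last bound is optimal for fixed profiles.

\section{The Model}
\label{sec:model}

Let $P$ be a finite set of parties. To compare different electorates, we group voters by their ballots. Let $N$ be a finite set of \emph{voter types}, where type $i$ approves a nonempty set $A_i\subseteq P$. For $b\in\mathbb{Q}_{\ge0}^N$ and $S\subseteq N$, write $b(S)=\sum_{i\in S}b_i$. A \emph{party-approval election} with $k\ge1$ seats is a vector $b\in\mathbb{Q}_{\ge0}^N$ of entitlements with $b(N)=k$. An electorate with $n_i$ voters of type $i$ and $n$ voters in total has $b_i=kn_i/n$, and every election arises in this way. As in \citet{BGP24}, numbers of seats are encoded in unary.

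A \emph{committee} is a multiset $W\colon P\to\mathbb{Z}_{\ge0}$ of size $|W|=\sum_p W(p)$. The utility of type $i$ is $u_i(W)=\sum_{p\in A_i}W(p)$. We write $\|W-W'\|=\sum_p|W(p)-W'(p)|$.

\begin{definition}
A nonempty set $S\subseteq N$ \emph{blocks} a committee $W$ in election $b$ if there is a committee $T$ with $|T|\le b(S)$ and $u_i(T)>u_i(W)$ for all $i\in S$. A committee is \emph{core stable} for $b$ if it has size $b(N)$ and no set blocks it.
\end{definition}

This agrees with the usual definition in terms of individual voters: a blocking coalition can always be extended by all voters who share a ballot with one of its members.

\begin{definition}
A sequence of elections $b^0,\dots,b^L$ over the same parties and types is \emph{linear} if there are numbers $0=\theta_0\le\theta_1\le\dots\le\theta_L=1$ such that
\[
b^t=(1-\theta_t)\,b^0+\theta_t\,b^L\qquad\text{for all }t.
\]
\end{definition}

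The house sizes $k_t=b^t(N)$ of a linear sequence are monotone in $t$.

\begin{definition}
The \emph{turnover} of a sequence of committees $W_0,\dots,W_L$ is the total number of revoked seats,
\[
\sum_{t=1}^L\sum_{p\in P}\max\{W_{t-1}(p)-W_t(p),\,0\}.
\]
\end{definition}

Thus a rule is committee monotonic exactly if, for every profile, its committees of sizes $1,2,3,\dots$ have turnover zero.

\section{Constructing Core-Stable Sequences via Local Search}
\label{sec:sequences}

In this section, we determine the worst-case turnover that core stability requires on linear sequences. We cut the sequence into about $\sqrt K$ pieces and follow each piece by local search from a suitable starting committee. Switching between pieces costs $O(K)$ seats each time. We will show that local search also costs only $O(K)$ seats per piece on average.

\subsection{Preliminaries}
\label{sec:prelim}

Fix an integer $K\ge1$ that bounds all house sizes. Let $H_r=\sum_{s=1}^r1/s$, with $H_0=0$. For any $b\in\mathbb{Q}_{\ge0}^N$, whether or not $b(N)$ is an integer, define
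\[
\PAV_b(W)=\sum_{i\in N}b_iH_{u_i(W)}
\qquad\text{and}\qquad
\Psi_b(W)=\PAV_b(W)-|W|.
\]
The \emph{net score} $\Psi_b$ is the Lagrangian of the PAV objective at a price of one per seat. An additional seat for party $p$ increases $\PAV_b(W)$ by
\[
\Delta_b(p,W)=\sum_{i:\,p\in A_i}\frac{b_i}{u_i(W)+1}.
\]
We call $W$ \emph{$b$-bounded} if $\Delta_b(p,W)<1$ for all $p\in P$. This is bounded PAV improvement \citep{GY26}, without a requirement on the size of $W$. The next two lemmas adapt arguments of \citet{AEH18} and \citet{BGP24}.

\begin{lemma}
\label{lem:bounded}
If $W$ is $b$-bounded, then every committee $T$ satisfies
\begin{equation}
\label{eq:price}
\sum_{i\in N}b_i\,\frac{u_i(T)}{u_i(W)+1}\le|T|,
\end{equation}
with strict inequality if $T$ is nonempty. If $b$ is an election, then every committee of size $b(N)$ that contains $W$ is $b$-bounded and core stable.
\end{lemma}

\begin{proof}
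The left-hand side of \eqref{eq:price} equals $\sum_pT(p)\Delta_b(p,W)$, which proves the first claim. If $S$ blocked $W$ using $T$, then $T$ would be nonempty and the left-hand side would be at least $b(S)\ge|T|$. So a $b$-bounded committee is never blocked. Adding seats does not increase any $\Delta_b(p,\cdot)$, and the second claim follows.
\end{proof}

Let $h$ be an integer with $b(N)\le h\le K$, and let $|W|\le K+1$. The procedure $\Repair(b,h,W)$ repeats the following step.
\begin{itemize}
\item If $|W|>h$, delete a seat whose deletion lowers $\PAV_b(W)$ the least.
\item Otherwise, if some party $p$ has $\Delta_b(p,W)\ge1$, add a seat for $p$.
\item Otherwise, return $W$.
\end{itemize}
The \emph{gain} of an addition or deletion is the resulting change in $\Psi_b$.

\begin{lemma}
\label{lem:repair}
In $\Repair(b,h,W)$, every addition has nonnegative gain, and every deletion has gain at least $1/(K+1)$. The procedure returns a $b$-bounded committee of size at most $h$ after $O(K^2\log(2K))$ steps.
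\end{lemma}

\begin{proof}
An addition gains $\Delta_b(p,W)-1\ge0$. The losses in PAV score from deleting the individual seats of $W$ sum to
\[
\sum_{p:\,W(p)>0}W(p)\sum_{i:\,p\in A_i}\frac{b_i}{u_i(W)}=\sum_{i:\,u_i(W)>0}b_i\le h.
\]
When $|W|>h$, the smallest loss is therefore at most $h/(h+1)$, and the deletion gains at least $1/(h+1)\ge1/(K+1)$.

The size of the committee never exceeds $K+1$, so its net score stays in the interval $[-K-1,\,KH_{K+1}]$. Hence there are $O(K^2\log(2K))$ deletions. The number of additions exceeds the number of deletions by at most $K+1$. The properties of the output follow from the stopping condition.
\end{proof}

Our constructions first produce $b^t$-bounded committees $X_t$ with $|X_t|\le k_t$. We \emph{pad} $X_t$ to a committee $W_t$ by giving the missing $k_t-|X_t|$ seats to one fixed party. By Lemma~\ref{lem:bounded}, $W_t$ is core stable for $b^t$. Moreover,
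\begin{equation}
\label{eq:pad}
\|W_t-W_{t-1}\|\le2\,\|X_t-X_{t-1}\|+|k_t-k_{t-1}|.
\end{equation}
On a linear sequence, the terms $|k_t-k_{t-1}|$ sum to at most $K$. It thus suffices to bound $\sum_t\|X_t-X_{t-1}\|$.

We also need to know that a bounded committee has a reasonable PAV score for every electorate that forms a part of the current one.

\begin{lemma}
\label{lem:compare}
Let $Y$ be $b$-bounded. Let $c\in\mathbb{Q}_{\ge0}^N$ and $\delta\in(0,1]$ satisfy $c(N)\le K$ and $\delta c_i\le b_i$ for all $i$. Then every committee $W$ with $|W|\le K$ satisfies
\[
\PAV_c(W)-\PAV_c(Y)\le K\bigl(1+\ln(1/\delta)\bigr).
\]
\end{lemma}

\begin{proof}
For integers $v>u\ge0$, the inequality $1+\ln z\le z$ gives
\[
H_v-H_u\le1+\ln\frac{v}{u+1}\le\ln(1/\delta)+\frac{\delta v}{u+1}.
\]
The last expression is nonnegative, so it also bounds $H_v-H_u$ when $v\le u$. Take $v=u_i(W)$ and $u=u_i(Y)$, multiply by $c_i$, and sum over $i$. By \eqref{eq:price}, the result is at most $K\ln(1/\delta)+|W|$.
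\end{proof}

\subsection{Anchored Local Search}
\label{sec:algorithm}

Consider a linear sequence $b^0,\dots,b^L$ with house sizes at most $K$. For $\tau\in[0,1]$, write $b(\tau)=(1-\tau)b^0+\tau b^L$ and $\Psi_\tau=\Psi_{b(\tau)}$. For a fixed committee $W$, the function $\tau\mapsto\Psi_\tau(W)$ is affine, with slope
\[
D(W)=\PAV_{b^L}(W)-\PAV_{b^0}(W).
\]

\paragraph{Grid.}
Let $J=\lceil\sqrt K\rceil+1$. For $j=0,\dots,J$, put
\[
\tau_j=1-\frac{(J-j)^2}{2J^2}
\qquad\text{and}\qquad
\tau_{-j}=1-\tau_j.
\]
These points divide $[0,1]$ into $2J$ closed \emph{cells}, which get shorter from the midpoint $\tau_0=1/2$ toward the two ends. Assign each election $b^t$ to the leftmost cell that contains $\theta_t$. The elections of a cell then have consecutive indices.

\paragraph{Anchors.}
Each grid point $\tau_j$ has an \emph{anchor} $Y_j$, which is a $b(\tau_j)$-bounded committee of size at most $K$. We denote its net score by $v_j=\Psi_{\tau_j}(Y_j)$. Initially, $Y_j=\Repair(b(\tau_j),K,\emptyset)$.

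\paragraph{Sweeps.}
A \emph{sweep} of a cell starts with the anchor at the endpoint closer to $1/2$ as its current committee $W$. It visits the elections of the cell moving away from $1/2$, that is, by increasing index in the right half and by decreasing index in the left half. At election $b^t$, it replaces $W$ by $\Repair(b^t,k_t,W)$ and records the result as $X_t$.

\paragraph{Rounds.}
In each \emph{round}, we sweep all cells. Let $\mathcal V$ consist of the anchors and of all committees that occur during these sweeps, including those inside calls of $\Repair$. If $\Psi_{\tau_j}(W)>v_j+1$ for some $W\in\mathcal V$ and some $j$, we replace $Y_j$ by $\Repair(b(\tau_j),K,W)$, discard the sweeps, and begin a new round. Otherwise, we pad $X_0,\dots,X_L$ and output the resulting committees.

\medskip
Every unsuccessful round raises some $v_j$ by more than one and leaves the other anchors unchanged. Net scores are bounded, so the algorithm terminates. In its last round,
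\begin{equation}
\label{eq:anchor}
\Psi_{\tau_j}(W)\le v_j+1\qquad\text{for all }W\in\mathcal V\text{ and }-J\le j\le J.
\end{equation}

\subsection{Anchored Local Search Guarantees Low Turnover}

The proof of our main result bounds the gain of each sweep by a second difference of the anchor scores. These differences largely cancel when they are added up. Since every deletion has gain at least $1/(K+1)$, there cannot be many deletions.

\begin{theorem}
\label{thm:main}
For every linear sequence of party-approval elections with at most $K$ seats, there are core-stable committees, one for each election, with turnover $O(K^{3/2})$. The implied constant is absolute. Given the sequence, anchored local search computes such committees in polynomial time.
\end{theorem}

\begin{proof}
The output is core stable by Lemmas~\ref{lem:bounded} and~\ref{lem:repair}, and the running time is treated in Section~\ref{sec:computation}. To bound the turnover, consider the last round. We analyze the cells to the right of $1/2$. The cells to the left are symmetric under $\tau\mapsto1-\tau$.

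For $0\le j\le J$, put
\[
\ell_j=\tau_j-\tau_{j-1}
\qquad\text{and}\qquad
s_j=\frac{v_j-v_{j-1}}{\ell_j}.
\]
Then $\ell_0=\ell_1$, and $\ell_j=(2(J-j)+1)/(2J^2)$ for $j\ge1$. For $0\le j<J$, let $g_j$ be the total gain of all steps in the sweep of $[\tau_j,\tau_{j+1}]$.

\medskip\noindent\emph{The gain of one sweep.}
We claim that
\begin{equation}
\label{eq:cell}
g_j\le\ell_{j+1}(s_{j+1}-s_j)+2.
\end{equation}
For $\tau>\tau_{j-1}$ and $W\in\mathcal V$, define
\[
Q(\tau,W)=\frac{\Psi_\tau(W)-v_{j-1}-1}{\tau-\tau_{j-1}}
=D(W)-\frac{v_{j-1}+1-\Psi_{\tau_{j-1}}(W)}{\tau-\tau_{j-1}}.
\]
The last numerator is nonnegative by \eqref{eq:anchor}, so $Q(\tau,W)$ is nondecreasing in $\tau$.

Follow the value of $Q$ as the sweep moves from $\tau_j$ to $\tau_{j+1}$. It starts at $Q(\tau_j,Y_j)=s_j-1/\ell_j$, and it does not fall while $\tau$ advances with the committee fixed. A step of $\Repair$ with gain $g\ge0$ at parameter $\tau$ raises it by $g/(\tau-\tau_{j-1})\ge g/(\ell_j+\ell_{j+1})$. By \eqref{eq:anchor}, its value at $\tau_{j+1}$ is at most $(v_{j+1}-v_{j-1})/(\ell_j+\ell_{j+1})$. Therefore
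\begin{align*}
g_j&\le v_{j+1}-v_{j-1}-(\ell_j+\ell_{j+1})(s_j-1/\ell_j)\\
&=\ell_{j+1}(s_{j+1}-s_j)+1+\ell_{j+1}/\ell_j.
\end{align*}
As $\ell_{j+1}\le\ell_j$, this proves \eqref{eq:cell}.

\medskip\noindent\emph{The range of the slopes.}
Fix $1\le j\le J$. Applying \eqref{eq:anchor} to $Y_j$ at $\tau_{j-1}$, and to $Y_{-1}$ at $\tau_0$, gives
\[
v_j-\ell_jD(Y_j)\le v_{j-1}+1
\qquad\text{and}\qquad
v_{-1}+\ell_0D(Y_{-1})\le v_0+1.
\]
Every cell has length at least $1/(2J^2)$, so $s_j-s_0\le D(Y_j)-D(Y_{-1})+4J^2$. Now write
\[
D(Y_j)-D(Y_{-1})
=\bigl[\PAV_{b^L}(Y_j)-\PAV_{b^L}(Y_{-1})\bigr]
+\bigl[\PAV_{b^0}(Y_{-1})-\PAV_{b^0}(Y_j)\bigr].
\]
Since $J\ge2$, we have $\tau_{-1}\ge1/8$. Lemma~\ref{lem:compare}, applied to $Y_{-1}$ with $c=b^L$ and $\delta=1/8$, bounds the first bracket by $K(1+\ln8)$. If $j<J$, we apply the lemma to $Y_j$ with $c=b^0$ and $\delta=1-\tau_j$. This bounds the second bracket by $K\bigl(1+\ln2+2\ln\frac{J}{J-j}\bigr)$. If $j=J$, the second bracket is at most $KH_K\le K(1+2\ln J)$. In both cases,
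\[
s_j-s_0\le B_j:=4J^2+5K+2K\ln\frac{J}{\max\{J-j,1\}}.
\]
Using $\sum_{r=1}^{J}\ln(J/r)\le J$, $\ln J\le J$, and $K\le J^2$, we obtain
\[
\sum_{j=1}^JB_j\le4J^3+9KJ\le13J^3.
\]

\medskip\noindent\emph{The total gain.}
Put $\ell_{J+1}=0$, so that $0\le\ell_j-\ell_{j+1}\le1/J^2$ for $1\le j\le J$. By \eqref{eq:cell} and summation by parts,
\begin{align*}
\sum_{j=0}^{J-1}g_j
&\le2J+\sum_{j=1}^J\ell_j(s_j-s_{j-1})
=2J+\sum_{j=1}^J(\ell_j-\ell_{j+1})(s_j-s_0)\\
&\le2J+\frac1{J^2}\sum_{j=1}^JB_j\le15J.
\end{align*}

The sweeps of both halves thus gain at most $30J$ in total. By Lemma~\ref{lem:repair}, they make at most $30J(K+1)$ deletions. A sweep ends with at most $K$ seats, so a sweep with $d$ deletions has at most $2d+K$ steps. Within a cell, consecutive committees $X_{t-1}$ and $X_t$ are connected by steps of the sweep. There are fewer than $2J$ consecutive pairs that lie in different cells, and each has distance at most $2K$. Hence
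\[
\sum_{t=1}^L\|X_t-X_{t-1}\|\le60J(K+1)+2JK+4JK=O(K^{3/2}),
\]
and \eqref{eq:pad} completes the proof.
\end{proof}

\begin{remark}
\label{rem:candidates}
For linear sequences of candidate-approval elections with at least $K$ candidates, the same proof gives EJR+ committees with turnover $O(K^{3/2})$. Committees are now sets, and both boundedness and the additions in $\Repair$ refer only to unelected candidates. Inequality \eqref{eq:price} then holds for all $T$ disjoint from $W$. Because $u_i(W)\le u_i(Y)+u_i(W\setminus Y)$, Lemma~\ref{lem:compare} holds with an additional term $K$, which affects only the constants. We pad by taking the union with an initial segment of a fixed order of the candidates. Any two such segments are nested, so \eqref{eq:pad} remains valid. Finally, an EJR+ violation consists of an unelected candidate $c$, an integer $r\ge1$, and a set $S$ of supporters of $c$ with $b(S)\ge r$ whose utilities are all below $r$. It would give $\Delta_b(c,W)\ge1$. This argument does not give core stability for candidate-approval elections.
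\end{remark}

\subsection{The Bound Is Tight}

To show that the exponent $3/2$ cannot be lowered, we let entitlements shift from one bloc of voters to another. Parties come in about $\sqrt k$ classes, which represent different compromises between the blocs. In each election of the sequence, core stability forces most seats into one particular class.

\begin{theorem}
\label{thm:lower}
For every $k\ge3200$, there is a linear sequence of party-approval elections, each with $k$ seats, for which every choice of core-stable committees has turnover at least
\[
\frac k2\Bigl(\bigl\lfloor\sqrt{k/800}\bigr\rfloor-1\Bigr)=\Omega(k^{3/2}).
\]
\end{theorem}

\begin{proof}
Let $J=\lfloor\sqrt{k/800}\rfloor$ and $M=32kJ^2$. The set $N$ consists of two disjoint blocs $G_1$ and $G_2$ of $M$ types each. For $j=1,\dots,J$, put
\[
a_j=k(J^2+Jj)\qquad\text{and}\qquad c_j=k(2J^2-j^2).
\]
Both numbers lie between $M/32$ and $M/16$. For every choice of $a_j$ types from $G_1$ and $c_j$ types from $G_2$, there is a party of \emph{class $j$} that is approved by exactly these types.

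For $r=1,\dots,J$, let $Z_r=2ra_r+Jc_r$ and $\lambda_r=2ra_r/Z_r$. In the $r$th election, each type in $G_1$ has entitlement $\lambda_rk/M$, and each type in $G_2$ has entitlement $(1-\lambda_r)k/M$. As $r$ grows, $ra_r$ increases and $c_r$ decreases. So $\lambda_r$ increases, and the sequence is linear.

Fix $r$, write $\lambda=\lambda_r$, and let $W$ be core stable in the $r$th election. We show that at least $3k/4$ seats of $W$ belong to parties of class $r$. Let $x$ and $y$ be the average utilities under $W$ in $G_1$ and $G_2$. Both lie between $k/32$ and $k/16$.

\medskip\noindent\emph{A possible deviation.}
Let $m=\lfloor k/4\rfloor$, and let $S_1$ consist of the $\lfloor ma_r/(x+1)\rfloor$ types of $G_1$ with the lowest utilities. Then
\[
1\le|S_1|\le\frac{(k/4)(M/16)}{k/32}=\frac M2.
\]
Put $d_i=u_i(W)+1$. The choice of $S_1$ gives $\sum_{i\in S_1}d_i\le|S_1|(x+1)\le ma_r$. For each $i\in S_1$, at least half of the types in $G_1$ have utility at least $u_i(W)$. Hence $d_i\le2(x+1)\le k/8+2\le m$.

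Write a list in which each $i\in S_1$ appears $d_i$ times in a row, and deal its entries cyclically into $m$ sets. No set receives the same type twice, and no set receives more than $a_r$ entries. Extend each set to a subset of $G_1$ of size $a_r$. In the same way, let $S_2$ consist of the $\lfloor mc_r/(y+1)\rfloor$ types of $G_2$ with the lowest utilities, and construct $m$ subsets of $G_2$ of size $c_r$. Pairing the two families of subsets gives a committee $T$ of $m$ seats of class $r$, with $u_i(T)\ge u_i(W)+1$ for all $i\in S_1\cup S_2$.

Since $W$ is core stable, $S_1\cup S_2$ cannot afford $T$. Thus
\[
m>b(S_1\cup S_2)\ge m\left(\frac{\lambda ka_r}{M(x+1)}+\frac{(1-\lambda)kc_r}{M(y+1)}\right)-\frac kM.
\]
We have $k/M\le1$ and $1/m\le5/k$. Also, $(x+1)/x$ and $(y+1)/y$ are at most $1+32/k$. It follows that
\[
\lambda\frac{ka_r}{Mx}+(1-\lambda)\frac{kc_r}{My}
\le\Bigl(1+\frac5k\Bigr)\Bigl(1+\frac{32}k\Bigr)\le1+\frac{40}k.
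\]
By the convexity of $z\mapsto1/z$,
\begin{equation}
\label{eq:efficient}
\lambda\frac{Mx}{ka_r}+(1-\lambda)\frac{My}{kc_r}\ge\frac1{1+40/k}\ge1-\frac{40}k.
\end{equation}

\medskip\noindent\emph{Most seats have class $r$.}
The left-hand side of \eqref{eq:efficient} is an average over the $k$ seats of $W$. A seat of class $j$ enters this average with the value
\[
\lambda\frac{a_j}{a_r}+(1-\lambda)\frac{c_j}{c_r}
=\frac{2ra_j+Jc_j}{Z_r}
=1-\frac{kJ(j-r)^2}{Z_r}
\le1-\frac{(j-r)^2}{5J^2},
\]
where we used $Z_r=k(2rJ^2+Jr^2+2J^3)\le5kJ^3$. So the fraction of seats outside class $r$ is at most $200J^2/k\le1/4$.

Consequently, the parties of class $r<J$ hold at least $3k/4$ seats in election $r$ and at most $k/4$ seats in election $r+1$. Each of the $J-1$ transitions therefore revokes at least $k/2$ seats.
\end{proof}

\begin{remark}
The lower bound applies to electorates that drift at constant rates, as in case (ii) of Section~\ref{sec:relations}. Let $\Lambda$ be a common denominator of $\lambda_1,\dots,\lambda_J$. At time $t=0,\dots,\Lambda$, let there be $t$ voters of each type in $G_1$ and $\Lambda-t$ voters of each type in $G_2$. This sequence contains the elections above, and inserting further elections cannot reduce turnover.
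\end{remark}

\section{Constructing a Party-Approval Rule with Few Alabama Paradoxes}
\label{sec:house}

We now fix the profile and let the house grow. Let $\beta_i$ be the fraction of voters of type $i$, so that the election with $k$ seats is $k\beta$. Let $\nu$ be the smallest size of a set of parties that intersects every ballot cast. In particular, $\nu$ is at most the number of parties and at most the number of voters.

\subsection{PAV Can Have Quadratic Turnover}

On the sizes $1,\dots,K$, any rule has turnover less than $K^2/2$. PAV, which maximizes $\PAV_\beta$ among the committees of the given size, can come within a constant factor of this.

\begin{proposition}
\label{prop:pav}
For every $K\ge2$, there is a party-approval profile with $\nu=3$ on which the PAV committees of sizes $1,\dots,K$ have turnover $\Omega(K^2)$, however ties are broken.
\end{proposition}

\begin{proof}
Let $M\ge K$ be large. The parties are $p$, $q$, $x_1,\dots,x_M$, and $y_1,\dots,y_M$. For each $r$, there are $K+2$ voters with ballot $\{p,x_r\}$ and $K+1$ voters with ballot $\{q,y_r\}$. Another $M(K+3)$ voters approve all the $x$-parties and all the $y$-parties. For $M\ge3$, this profile has $\nu=3$.

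Suppose that a committee $W$ of size at most $K$ gives $z$ seats in total to the $x$- and $y$-parties. Its PAV score, summed over individual voters, is
\[
M\bigl[(K+3)H_z+(K+2)H_{W(p)}+(K+1)H_{W(q)}\bigr]+R,
\qquad\text{where }0\le R\le K(K+2).
\]
For sufficiently large $M$, every PAV committee maximizes the bracket. We have
\[
\frac{K+3}{w}>\frac{K+2}{w}>\frac{K+1}{w}>\frac{K+3}{w+1}
\qquad\text{for }1\le w\le K/2.
\]
So for $w\ge0$ with $3w+2\le K$, the triple $(z,W(p),W(q))$ must be $(w+1,w,w)$ at size $3w+1$, and $(w+1,w+1,w)$ at size $3w+2$.

Given the triple, PAV maximizes $R$. The first seat of an $x$-party contributes $(K+2)/(W(p)+1)$ to $R$, the first seat of a $y$-party contributes $(K+1)/(W(q)+1)$, and further seats of the same party contribute less. At size $3w+1$, all $w+1$ of these seats therefore go to $x$-parties. At size $3w+2$, they all go to $y$-parties, because $(K+1)/(w+1)>(K+2)/(w+2)$. This enlargement revokes $w+1$ seats, and summing over $w$ gives $\Omega(K^2)$.
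\end{proof}

\subsection{A Core-Stable Rule with Subquadratic Turnover}

Theorem~\ref{thm:main} needs the whole sequence as input, whereas a voting rule is given only one house size. We bridge this gap by treating the sizes between two powers of two together. When $\nu$ is small, we use a separate argument, which shows that a single sweep is enough.

\begin{theorem}
\label{thm:rule}
There is a polynomial-time party-approval rule that always selects a core-stable committee and whose committees of sizes $1,\dots,K$ have turnover $O(K\min\{\sqrt K,\nu\})$, for every profile and every $K$.
\end{theorem}

\begin{proof}
Let $h\ge1$ be a power of two. We construct two sequences of core-stable committees for the sizes $h+1,\dots,2h$. The first comes from Theorem~\ref{thm:main} and has turnover $O(h^{3/2})$. For the second, put
\[
X_h=\Repair(h\beta,h,\emptyset),
\qquad
X_k=\Repair(k\beta,k,X_{k-1})\quad\text{for }h<k\le2h,
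\]
and pad these committees. We show that the second sequence has turnover $O(h\nu)$.

Apply \eqref{eq:price} to $X_k$, first with a set $T$ of $\nu$ parties that covers all voters, and then with $T=X_k$. This gives
\begin{equation}
\label{eq:cover}
\sum_{i\in N}\frac{k\beta_i}{u_i(X_k)+1}\le\nu
\qquad\text{and}\qquad
|X_k|\ge k-\sum_{i\in N}\frac{k\beta_i}{u_i(X_k)+1}.
\end{equation}
So $e_k=k-|X_k|$ lies between $0$ and $\nu$. Let $g_k$ be the total gain of the call that produces $X_k$, for $k>h$. Then
\[
\frac{g_k}{k}=\PAV_\beta(X_k)-\PAV_\beta(X_{k-1})-\frac1k+\frac{e_k-e_{k-1}}{k}.
\]
Summation by parts gives $\sum_{k=h+1}^{2h}(e_k-e_{k-1})/k\le\nu/h$. Also, $H_{2h}-H_h\ge\ln\frac{2h+1}{h+1}\ge\ln2-\frac1{2h}$. As $\nu\ge1$, we obtain
\begin{equation}
\label{eq:sum}
\sum_{k=h+1}^{2h}\frac{g_k}{k}\le\PAV_\beta(X_{2h})-\PAV_\beta(X_h)-\ln2+\frac{3\nu}{2h}.
\end{equation}

For all integers $u,v\ge0$, we have $H_v-\ln(v+1)\le\gamma\le H_{u+1}-\ln(u+1)$, where $\gamma$ is Euler's constant. Together with $\ln z\le\ln2-1+z/2$, this yields
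\[
H_v-H_u\le\ln\frac{v+1}{u+1}+\frac1{u+1}\le\ln2-1+\frac{v+3}{2(u+1)}.
\]
Take $v=u_i(X_{2h})$ and $u=u_i(X_h)$, multiply by $\beta_i$, and sum over $i$. By \eqref{eq:price} and \eqref{eq:cover} for $X_h$,
\[
\PAV_\beta(X_{2h})-\PAV_\beta(X_h)\le\ln2-1+\frac{|X_{2h}|+3\nu}{2h}\le\ln2+\frac{3\nu}{2h}.
\]
The sum in \eqref{eq:sum} is thus at most $3\nu/h$, and so $\sum_kg_k\le6\nu$. By Lemma~\ref{lem:repair} with size bound $2h$, the calls that produce $X_{h+1},\dots,X_{2h}$ make at most $6\nu(2h+1)$ deletions. They make at most $2h$ more additions than deletions. By \eqref{eq:pad}, the second sequence has turnover $O(h\nu)$.

We can now define the rule. For $k=1$, it pads $\Repair(\beta,1,\emptyset)$. For $k\ge2$, it finds the power of two $h$ with $h<k\le2h$, computes both sequences with fixed tiebreaking, and returns the size-$k$ committee of the sequence with smaller turnover. All sizes in $(h,2h]$ use the same sequence, and the transition from size $h$ to size $h+1$ revokes at most $h$ seats. Summing $O(h\min\{\sqrt h,\nu\})$ over all powers of two $h<K$ proves the bound. The running time is treated in Section~\ref{sec:computation}.
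\end{proof}

In particular, this rule has turnover $O(K)$ on the profiles of Proposition~\ref{prop:pav}, and on all profiles with a bounded number of parties.

\section{Computational Aspects}
\label{sec:computation}

Maximizing the PAV score is NP-hard in party-approval elections \citep{BGP24}. Our algorithm avoids this problem because \eqref{eq:anchor} compares the anchors only with committees that the algorithm has visited. The next proposition completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:rule}.

\begin{proposition}
Anchored local search runs in time polynomial in $K$ and in the encoding length of the ballots and the vectors $b^0,\dots,b^L$. The rule of Theorem~\ref{thm:rule} runs in time polynomial in $k$ and in the size of the profile.
\end{proposition}

\begin{proof}
The numbers $\theta_t$ can be read off any coordinate in which $b^0$ and $b^L$ differ. If there is no such coordinate, take $\theta_t=t/L$.

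Each of the $2J+1$ anchor scores stays in $[-K-1,\,KH_{K+1}]$, and each unsuccessful round raises one of them by more than one. So there are $O(K^{3/2}\log(2K))$ rounds. The initialization calls $\Repair$ once per anchor, and each round calls it at most $L+2$ times. By Lemma~\ref{lem:repair}, each call has polynomially many steps. Hence $\mathcal V$ has polynomial size, and \eqref{eq:anchor} can be checked directly. The scores involve only the entitlements, the grid points, and the harmonic numbers up to $H_{K+1}$. They are rationals of polynomial length, so all comparisons can be made exactly.

For $k\ge2$, the rule of Theorem~\ref{thm:rule} runs anchored local search once and calls $\Repair$ another $h+1$ times, always with house sizes at most $2h<2k$.
\end{proof}

\section{Discussion}

We have shown that core-stable committees for party-approval elections can be chosen so that they change slowly on average. Along linear sequences, the worst-case turnover is $\Theta(K^{3/2})$, and a polynomial-time algorithm attains this order.

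Our guarantees concern total turnover, so a single transition may still revoke many seats. Anchored local search also relies on knowing the sequence in advance. It would be interesting to know whether a polynomial-time algorithm can achieve the same bound when the elections are revealed one at a time.

Two further questions remain. First, our lower bound changes the electorate, and we do not know the optimal turnover for a fixed profile and a growing house. By Theorem~\ref{thm:rule}, a profile that requires $\Omega(K^{3/2})$ revocations would need $\nu=\Omega(\sqrt K)$. Second, the theorem of \citet{BGP26} makes it natural to ask whether $O(K^{3/2})$ revocations suffice for the core of candidate-approval elections. Our proof uses that the net score of a fixed committee is affine in the entitlements. Their objective involves a constrained optimization over payments, so this step does not carry over directly.

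\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2017)]{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem[Aziz et~al.(2018)]{AEH18}
H.~Aziz, E.~Elkind, S.~Huang, M.~Lackner, L.~S\'anchez-Fern\'andez, and P.~Skowron.
On the complexity of extended and proportional justified representation.
In \emph{Proceedings of AAAI}, pages 902--909, 2018.

\bibitem[Balinski and Young(1982)]{BaYo82}
M.~L. Balinski and H.~P. Young.
\emph{Fair Representation: Meeting the Ideal of One Man, One Vote}.
Yale University Press, 1982.

\bibitem[Becker and Frank(2026)]{BF26}
P.~Becker and F.~Frank.
Efficient and proportional approval ranking.
arXiv:2612.35194, 2026.

\bibitem[Becker et~al.(2026)]{BGP26}
P.~Becker, M.~Greger, and D.~Peters.
Existence of the core in approval-based committee elections.
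arXiv:2609.11912, 2026.

\bibitem[Bredereck et~al.(2020)]{BFK20}
R.~Bredereck, T.~Fluschnik, and A.~Kaczmarczyk.
When votes change and committees should (not).
arXiv:2005.02300, 2020.

\bibitem[Brill and Peters(2023)]{BP23}
M.~Brill and J.~Peters.
Robust and verifiable proportionality axioms for multiwinner voting.
In \emph{Proceedings of ACM EC}, 2023.

\bibitem[Brill et~al.(2024)]{BGP24}
M.~Brill, P.~G\"olz, D.~Peters, U.~Schmidt-Kraepelin, and K.~Wilker.
Approval-based apportionment.
\emph{Mathematical Programming}, 203:77--105, 2024. arXiv:1911.08365.

\bibitem[Debreu and Scarf(1963)]{DS63}
G.~Debreu and H.~Scarf.
A limit theorem on the core of an economy.
\emph{International Economic Review}, 4(3):235--246, 1963.

\bibitem[Dong and Peters(2025)]{DP25}
C.~Dong and J.~Peters.
Proportional multiwinner voting with dynamic candidate sets.
In \emph{Proceedings of ICML}, 2025.

\bibitem[Dong et~al.(2025)]{DFPS25}
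C.~Dong, F.~Frank, J.~Peters, and W.~Suksompong.
Reconfiguring proportional committees.
arXiv:2504.15157, 2025.

\bibitem[Dudley(1974)]{Dud74}
R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{Journal of Approximation Theory}, 10(3):227--236, 1974.

\bibitem[Giesen et~al.(2012)]{GLMS12}
J.~Giesen, S.~Laue, J.~K. Mueller, and S.~Swiercy.
Approximating concavely parameterized optimization problems.
In \emph{Advances in Neural Information Processing Systems 25}, 2012.

\bibitem[G\"olz and Yaghoubizade(2026)]{GY26}
P.~G\"olz and H.~Yaghoubizade.
Approval-based apportionment: Like portioning, approximately like committee voting.
arXiv:2608.27605, 2026.

\bibitem[Kehne et~al.(2025)]{KSS25}
G.~Kehne, U.~Schmidt-Kraepelin, and K.~Sornat.
Robust committee voting, or the other side of representation.
arXiv:2506.18643, 2025.

\bibitem[Skowron(2026)]{Sko26}
P.~Skowron.
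Core up-to-one for participatory budgeting with additive utilities.
arXiv:2609.15928, 2026.

\bibitem[Zech et~al.(2024)]{ZBET24}
V.~Zech, N.~Boehmer, E.~Elkind, and N.~Teh.
Multiwinner temporal voting with aversion to change.
arXiv:2408.11017, 2024.

\end{thebibliography}
\end{document}
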